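# Distributed Synthesis with Quantified Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synthesis of finite-state implementations for synchronous distributed systems from specifications in Parametric Linear Temporal Logic. Time bounds may be quantified universally and existentially in any order, and each process may depend on the bounds quantified before it. Earlier decidability results for distributed architectures cover existential bounds only.

We treat each universal bound as an additional input of the processes that know it. If the resulting architecture has no information fork and $d$ levels of information, realizability is decidable in $(d+1)$-fold exponential time. Fixed machines with periodic timers then suffice, and the existential bounds can be chosen linear in the universal ones. In particular, PROMPT-LTL assume-guarantee realizability is decidable for exactly the same synchronous architectures as LTL realizability. If the resulting architecture has a fork, and every process has an output that no process reads, realizability is undecidable, even when the original architecture has no fork.

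## 1 Introduction

Linear Temporal Logic (LTL) can demand a response to every request, but it cannot demand that the response times have some common bound. Parametric LTL (PLTL) [1] adds operators $\mathbf F_{\le z}$ and $\mathbf G_{\le z}$ whose scope is given by a variable. Its fragment PROMPT-LTL [13] has one variable and only the bounded eventually operator, written $\mathbf{F_P}$.

For distributed systems, even LTL realizability is undecidable [18]. Finkbeiner and Schewe showed that it is decidable precisely for the architectures without an *information fork*, those in which the processes can be ordered by what they observe [9]. Jacobs, Tentrup, and Zimmermann extended this characterization to PROMPT-LTL and PLTL in synchronous systems [11, 12]. Their theorem concerns the question whether there *exist* implementations and bounds that satisfy the specification.

Often, however, some bounds are chosen by the environment. An assume-guarantee specification asks for implementations such that for every bound $k$ on an assumption there is a bound $l$ on a guarantee. For such specifications, which they study in asynchronous systems, Jacobs et al. give a semi-decision procedure. Universal bounds also raise a question familiar from partial synchrony [6]: does a process know the bound? In a distributed system, some components may be configured with the value of $k$, while others have to work for all values.

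**Our Contributions.** We consider synchronous architectures $\mathcal A$, finite-state implementations, and an arbitrary prefix $\Pi$ of existential quantifiers over implementations and of universal and existential quantifiers over bounds. Let $\mathcal A^\Pi$ be obtained by adding, for each universal bound, an environment signal that is read by the processes quantified after it.

* If $\mathcal A^\Pi$ has no fork and $d$ levels of information, realizability is decidable in $(d+1)$-fold exponential time (Theorem 1). As for LTL, we pay one exponential for the formula and one for each level. Alternations between bounds add no further exponential. Every realizable specification has a solution with one machine per process, which uses the universal bounds only to set timers, and with linear existential bounds.
* Consequently, PROMPT-LTL assume-guarantee realizability is decidable if, and only if, $\mathcal A$ has no fork (Corollary 1).
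* If $\mathcal A^\Pi$ has a fork and every process has an output that no process reads, realizability is undecidable (Theorem 2). This happens already in a two-process architecture without a fork, when only the less informed process knows the bound.

The characterization of Jacobs et al. is the case of Corollary 1 without universal bounds. Our decision procedure eliminates the quantifiers one at a time, turning each bound into a clock controlled by one player of a parity game. The undecidability proof uses that a finite-state process behaves periodically during a long silence, and that a universal bound can enforce such silences.

**Related Work.** Assume-guarantee model checking for PROMPT-LTL is due to Kupferman, Piterman, and Vardi [13]. Fijalkow, Maubert, Murano, and Vardi proved that monolithic assume-guarantee synthesis is 2ExpTime-complete [8]. We treat several partially informed processes, and we keep the finite-state requirement of [11], which changes the set of realizable specifications [11, Lemma 3]. Quantification over bounds has also been studied under complete information, in games [4, 16] and in Strategy Logic [7].

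Several of our tools are borrowed. Ticks are a form of the alternating color technique [13] and of the clocks used for temporal cost functions [5]. Choosing witnesses independently of the ticks is in the spirit of history-determinism for cost automata [3]. Eliminating processes from the best informed to the least informed, by removing alternation from tree automata [15], is the method of [2, 9, 14]. Making two partially informed processes check each other's outputs goes back to Pnueli and Rosner [18].

## 2 Parametric LTL

Formulas over a finite set $\mathrm{AP}$ of propositions are built from literals with $\wedge,\vee,\mathbf X,\mathbf U,\mathbf R,\mathbf F_{\le z}$, and $\mathbf G_{\le z}$, where $z$ is a variable. A valuation $\alpha$ maps variables to positive integers. On a word $w\in(2^{\mathrm{AP}})^\omega$, the formula $\mathbf F_{\le z}\theta$ holds at position $n$ if $\theta$ holds somewhere in $[n,n+\alpha(z)]$, and $\mathbf G_{\le z}\theta$ holds if $\theta$ holds throughout this interval. The other operators have their usual meaning, and negation is defined by duality. We write $(w,\alpha)\models\varphi$ for satisfaction at position $0$, and $|\varphi|$ for the number of subformulas.

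Every variable is either *universal* or *existential*. A *specification* is a formula in which universal variables occur only in $\mathbf G_{\le}$ and existential variables only in $\mathbf F_{\le}$. This covers all of PLTL, where no variable is used with both operators [1]. Indeed, by monotonicity, a universally quantified variable of $\mathbf F_\le$ or an existentially quantified variable of $\mathbf G_\le$ can be replaced by its least value. For the remaining variables, monotonicity shows that excluding the value $0$ is immaterial.

**Ticks.** A *tick sequence* for a set $Z$ of variables is a word $c\in(2^Z)^\omega$. We say that $z$ *ticks* at $n$ if $z\in c_n$. The variable $z$ is *$k$-fast* if every interval $[n,n+k]$ contains at least two of its ticks, and *$k$-slow* if every such interval contains at most one. For example, ticking at the multiples of $k+1$ is $k$-slow. A tick sequence is

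* *$\alpha$-easy* if every universal $x$ is $\alpha(x)$-fast and every existential $y$ is $\alpha(y)$-slow;
* *$\alpha$-hard* if every universal $x$ is $\alpha(x)$-slow and every existential $y$ is $\alpha(y)$-fast.

The next lemma provides an automaton that checks a claimed violation of a specification. In its second part, one witness serves for all hard tick sequences.

**Lemma 1.** *For every specification $\varphi$ one can construct an alphabet $\Lambda$ and a deterministic Büchi automaton $\mathcal D_\varphi$ over $2^{\mathrm{AP}}\times\Lambda\times2^Z$, where $|\Lambda|$ and the number of states are in $2^{O(|\varphi|)}$, such that for all $w$ and $\alpha$:*

1. *If $\mathcal D_\varphi$ accepts $(w,\lambda,c)$ and $c$ is $\alpha$-easy, then $(w,\alpha)\not\models\varphi$.*
2. *If $(w,\alpha)\not\models\varphi$, then there is a $\lambda\in\Lambda^\omega$ such that $\mathcal D_\varphi$ accepts $(w,\lambda,c)$ for every $\alpha$-hard $c$.*

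*Proof.* Let $\chi$ be the negation normal form of $\neg\varphi$. In $\chi$, universal variables occur in $\mathbf F_\le$ and existential ones in $\mathbf G_\le$. Let $\Lambda$ consist of the sets of subformulas of $\chi$. Let $h_z(n)$ be the position of the second tick of $z$ at or after $n$, or $\infty$ if there is none.

The automaton checks that $\chi\in\lambda_0$ and that every $\theta\in\lambda_n$ is *justified*. A literal is justified if it is true in $w_n$. Any other formula is justified if the semantic clause of its outermost operator holds at $n$ after two changes: truth of an immediate subformula at $m$ is read as membership in $\lambda_m$, and $[n,n+\alpha(z)]$ is replaced by $[n,h_z(n))$.

For each $\theta$, a deterministic Büchi automaton of constant size checks this at all positions. For $\mathbf X$, $\mathbf U$, and $\mathbf R$, it remembers whether an obligation is open. For $\mathbf F_{\le z}$, it also counts the ticks, up to two, since the oldest open obligation. For $\mathbf G_{\le z}$, it does so for the youngest obligation. The intersection of these automata has $2^{O(|\varphi|)}$ states.

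If $z$ is $\alpha(z)$-fast, then $[n,h_z(n))\subseteq[n,n+\alpha(z)]$. If it is $\alpha(z)$-slow, the reverse inclusion holds. For easy $c$, a structural induction therefore shows that in an accepted word every $\theta\in\lambda_n$ holds at $n$ under $\alpha$. This proves (1). For (2), let $\lambda_n$ be the set of subformulas that hold at $n$ under $\alpha$. By the same inclusions, they are justified for every hard $c$. ∎

## 3 Distributed Realizability with Quantified Bounds

**Distributed Systems.** An *architecture* $\mathcal A$ consists of an environment with outputs $O_{\mathit{env}}$ and a finite nonempty set of processes. Each process $p$ has inputs $I_p\subseteq\mathrm{AP}$ and a nonempty set $O_p$ of outputs. The output sets partition $\mathrm{AP}$, whose elements we also call *signals*. An output is *private* if no process reads it.

An *implementation* $f_p$ is a finite-state Moore machine with input alphabet $2^{I_p}$ and output alphabet $2^{O_p}$. A word $w$ is a *trace* of a family of implementations if, for all $p$ and $n$, the output of $f_p$ after reading $(w_0\cap I_p)\cdots(w_{n-1}\cap I_p)$ is $w_n\cap O_p$.

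**Distributed Realizability.** A *prefix* $\Pi$ is a sequence of quantifiers, in any order, with one $\exists f_p$ for each process, one $\forall x$ for each universal variable, and one $\exists y$ for each existential variable. A specification $\varphi$ is *realizable in $(\mathcal A,\Pi)$* if the statement

$$\Pi:\quad\text{every trace of }(f_p)_p\text{ satisfies }\varphi\text{ under the chosen valuation}\tag{R}$$

is true. Let $K_p$ and $K_y$ be the sets of universal variables to the left of $\exists f_p$ and $\exists y$. We say that $p$ *knows* the variables in $K_p$. Thus a solution gives each $f_p$ as a function of the values of $K_p$, and each $\alpha(y)$ as a function of the values of $K_y$. These functions may be arbitrary.

The synchronous problem of [11] has the prefix $\exists\vec f\,\exists k$. A PROMPT-LTL assume-guarantee pair $\langle\varphi,\psi\rangle$ corresponds to the prefix $\exists\vec f\,\forall k\,\exists l$ and the specification $\neg\varphi(k)\vee\psi(l)$, where the argument names the bound of $\mathbf{F_P}$.

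**Information Forks.** A *path* is a sequence $v_0,\dots,v_\ell$ of signals such that $v_0$ is an environment output and the writer of each $v_{i+1}$ reads $v_i$. It is *hidden from $q$* if $q$ reads none of its signals. Let $H_q$ be the set of signals on paths hidden from $q$, and write $p\preceq q$ if $I_p\cap H_q=\emptyset$. We have

$$p\preceq q\iff H_q\subseteq H_p .$$

Indeed, if $p\preceq q$, every path hidden from $q$ is hidden from $p$. The converse follows from $I_p\cap H_p=\emptyset$. Hence $\preceq$ is a preorder.

A *fork* is a pair of incomparable processes. This restates the information fork of [9]: cut each of the two hidden paths at the first signal read by its target. We use the theorem of [9] that LTL realizability is undecidable for every architecture with a fork. The *depth* of an architecture without a fork is the number of equivalence classes of $\preceq$.

The architecture $\mathcal A^\Pi$ extends $\mathcal A$ by an environment output $\hat x$ for each universal variable $x$, read by exactly the processes that know $x$. It serves only to classify the problem, and the new signals do not occur in specifications or traces.

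**Example 1.** Let $\mathcal A_1$ have environment outputs $a$ and $b$, a process $q$ that reads $a$, and a process $p$ that reads nothing. Each process has one private output. As $p\preceq q$, there is no fork. The prefixes

$$\exists f_p\,\exists f_q\,\forall k\,\exists l,\qquad \forall k\,\exists f_p\,\exists f_q\,\exists l,\qquad \exists f_p\,\forall k\,\exists f_q\,\exists l$$

do not create one. The prefix $\exists f_q\,\forall k\,\exists f_p\,\exists l$ does, since only $q$ reads $a$ and only $p$ reads $\hat k$.

## 4 Synthesis without Forks

A *timer machine* for $p$ is a finite-state machine that, in each round, receives the set of variables of $K_p$ that tick, then produces its output, and then reads its input. Given $\alpha$, we let each $x\in K_p$ tick at the multiples of $\alpha(x)+1$. This turns the timer machine into an implementation of $p$.

**Theorem 1.** *Fix $d\ge1$. Given $\mathcal A$, $\Pi$, and a specification $\varphi$ such that $\mathcal A^\Pi$ has no fork and depth $d$, realizability of $\varphi$ in $(\mathcal A,\Pi)$ is decidable in $(d+1)$-fold exponential time.*

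*If $\varphi$ is realizable, one can compute in the same time a timer machine for every process and an at most $(d+1)$-fold exponential number $C$ with the following property. For all values of the universal variables, all traces of the resulting implementations satisfy $\varphi$ when every existential variable $y$ is given the value*

$$\alpha(y)=C\cdot\max\bigl(\{1\}\cup\{\alpha(x)\mid x\in K_y\}\bigr).$$

We use two standard facts. Parity games of size $s$ with $k$ priorities are positionally determined, and can be solved in time $s^{O(k)}$ [19]. A nondeterministic Büchi automaton with $s$ states can be translated into a deterministic parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities [17]. A sequence of priorities is *even* if the largest priority that occurs infinitely often is even.

### 4.1 Reduction to Chains

A *chain* has processes $1,\dots,d$ with input sets $V_1\subseteq\dots\subseteq V_d$ such that $V_j$ contains $O_{\le j}=O_1\cup\dots\cup O_j$. Its prefix lists $\exists f_1,\dots,\exists f_d$ in this order, with variable quantifiers anywhere. The following adapts the normalization of [9].

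**Lemma 2.** *It suffices to prove the conclusions of Theorem 1 for chains with $d$ processes.*

*Proof.* Compute $H_p$ and $\preceq$ in $\mathcal A^\Pi$, and let $V_p=\mathrm{AP}\setminus H_p$. A signal that $p$ does not read lies outside $H_p$ exactly if it is written by a process that reads nothing in $H_p$. Thus, with $I_p$ taken in $\mathcal A$,

$$V_p=I_p\cup\bigcup_{s\preceq p}O_s.\tag{1}$$

If $s\preceq p$, then $V_s\subseteq V_p$. Also $K_s\subseteq K_p$, because $\hat x\in H_p$ for every universal $x\notin K_p$. Merge each equivalence class into one process that reads the common set $V_p$, and number the classes in increasing order. Adjacent existential quantifiers commute, so we obtain a chain in which the sets $K_p$ and $K_y$ are unchanged.

A solution for $\mathcal A$ yields one for the chain by taking products within each class. Conversely, given implementations or timer machines for the chain, a process $p$ in class $j$ simulates the machines $1,\dots,j$ and emits its own outputs. These machines depend only on variables in $K_p$. By (1), each of their inputs is either read by $p$ or produced in the simulation. By induction on the rounds, the traces are the same. ∎

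For the rest of this section, fix a chain and a specification $\varphi$.

### 4.2 Eliminating the Quantifiers

Consider a *cut* $\Pi=\Pi'\Pi''$, where $\Pi'$ contains the processes $1,\dots,j$ and the set $Z'$ of variables. A *context* $(\mathcal S,\alpha)$ consists of implementations $\mathcal S$ of these processes and a valuation $\alpha$ of $Z'$. It is *good* if (R) becomes true when we delete $\Pi'$ and use $\mathcal S$ and $\alpha$ for the objects quantified there.

A *tick automaton* $\mathcal B$ for this cut has a finite set of states, one of them initial. For each state $r$, each $o\subseteq O_{\le j}$, and each $c\subseteq Z'$, it has a transition formula $\delta(r,o,c)$. This formula is built by nonempty conjunctions and disjunctions from atoms $(r',u,\pi)$, where $r'$ is a state, $\pi\in\mathbb N$ is a priority, and $u\subseteq\mathrm{AP}$ satisfies $u\cap O_{\le j}=o$.

Verifier and Refuter play the game $\mathcal G(\mathcal B,\mathcal S,\alpha)$, starting in the initial states. If $\mathcal B$ is in state $r$ and $\mathcal S$ outputs $o$, a round proceeds as follows.

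1. Refuter chooses $c\subseteq Z'$. His choices so far must form a prefix of an $\alpha$-easy sequence.
2. The players descend through $\delta(r,o,c)$ to an atom $(r',u,\pi)$. Verifier resolves disjunctions and Refuter resolves conjunctions.
3. The automaton moves to $r'$, each machine in $\mathcal S$ reads its part of $u$, and $\pi$ is emitted.

Verifier wins if the emitted sequence is even. Easy sequences exist, and easiness is a condition on windows of bounded length. So the restriction in step 1 is enforced by a finite deterministic *monitor*, every infinite play has an easy tick sequence, and the game is a finite parity game.

Call $\mathcal B$ *faithful* if Verifier wins $\mathcal G(\mathcal B,\mathcal S,\alpha)$ for every good context. We construct faithful automata for all cuts, from right to left.

**The Last Cut.** For empty $\Pi''$, we use the states of $\mathcal D_\varphi$. The formula $\delta(r,o,c)$ is the conjunction, over all $e\subseteq O_{\mathit{env}}$ and $\lambda\in\Lambda$, of the atoms $(r',o\cup e,\pi)$. Here $r'$ is the successor of $r$ on $(o\cup e,\lambda,c)$, and $\pi$ is $1$ if $r'$ is accepting and $0$ otherwise. A play won by Refuter gives a trace of $\mathcal S$ that is accepted with easy ticks. By Lemma 1(1), this trace violates $\varphi$. So the automaton is faithful.

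**Eliminating a Variable.** Let $\mathcal B$ belong to the cut just after the quantifier of $z$. The *owner* of $z$ is Refuter if $z$ is universal, and Verifier otherwise. In the automaton $\mathcal B'$ for the cut just before this quantifier, the owner decides when $z$ ticks.

The states of $\mathcal B'$ are pairs $(r,m)$, where $m$, initially $0$, stores the largest priority since the last tick. The formula $\delta'((r,m),o,c)$ is the conjunction, for universal $z$, or the disjunction, for existential $z$, of two formulas:

* $\delta(r,o,c\cup\{z\})$, with each atom $(r',u,\pi)$ replaced by $((r',0),\,u,\,\max(m,\pi)+2)$;
* $\delta(r,o,c)$, with each atom $(r',u,\pi)$ replaced by $((r',\max(m,\pi)),\,u,\,\iota)$, where $\iota=0$ for universal $z$ and $\iota=1$ for existential $z$.

By construction:

> (∗) If $z$ ticks finitely often, its owner loses. Otherwise, the sequence emitted by $\mathcal B'$ is even exactly if the underlying sequence of $\mathcal B$ is even.

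**Lemma 3.** *Eliminating a variable preserves faithfulness.*

*Proof.* Let $(\mathcal S,\alpha)$ be a good context for the new cut.

If $z$ is existential, then $(\mathcal S,\alpha[z\mapsto k])$ is good for some $k$. Verifier lets $z$ tick at the multiples of $k+1$, which would be a legal choice of Refuter in $\mathcal G(\mathcal B,\mathcal S,\alpha[z\mapsto k])$. She otherwise follows her winning strategy for that game, and wins by (∗).

If $z$ is universal, then $(\mathcal S,\alpha[z\mapsto k])$ is good for every $k$. Suppose that Verifier does not win $\mathcal G(\mathcal B',\mathcal S,\alpha)$. Then Refuter has a positional winning strategy. Let $N$ be the number of positions of this game.

In every play consistent with his strategy, $z$ ticks at least once in any $N$ consecutive rounds. Otherwise, two rounds would start in the same position with no tick in between. Verifier could repeat her moves on this cycle forever, and would win by (∗).

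So $z$ is $2N$-fast in all these plays. Refuter decides on the tick of $z$ directly after choosing $c$, so he can use the same strategy legally in $\mathcal G(\mathcal B,\mathcal S,\alpha[z\mapsto2N])$. By (∗) he wins there, which contradicts the faithfulness of $\mathcal B$. ∎

**Eliminating a Process.** Let $\mathcal B$ belong to the cut just after $\exists f_j$. A *local strategy* for a transition formula selects one disjunct in each disjunction. Its *outcomes* are the atoms that Refuter can reach against it.

For $o\subseteq O_{\le j-1}$ and $c\subseteq Z'$, a *plan* $M$ for $(o,c)$ consists of an output $o_M\subseteq O_j$ and, for every state $r$ of $\mathcal B$, a local strategy $M(r)$ for $\delta(r,o\cup o_M,c)$. For $v\subseteq V_j$, let

$$R(M,v)=\{(r,\pi,r')\mid M(r)\text{ has an outcome }(r',u,\pi)\text{ with }u\cap V_j=v\}.$$

A *thread* of a sequence $R_0R_1\cdots$ of such relations is an infinite sequence $r_0\pi_0r_1\pi_1\cdots$ in which $r_0$ is initial and $(r_n,\pi_n,r_{n+1})\in R_n$ for all $n$. A nondeterministic Büchi automaton with polynomially many states can guess a thread whose priority sequence is not even. Determinizing and complementing it gives a deterministic parity automaton $\mathcal D_j$ that accepts exactly if all threads are even.

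The automaton $\mathcal B'$ for the cut just before $\exists f_j$ has the states of $\mathcal D_j$ and the formulas

$$\delta'(t,o,c)=\bigvee_{M\text{ plan for }(o,c)}\ \ \bigwedge_{\substack{v\subseteq V_j\\ v\cap O_{\le j}=o\cup o_M}}(t_{M,v},\,v,\,\pi_{M,v}),$$

where $t_{M,v}$ is the successor of $t$ on the letter $R(M,v)$ and $\pi_{M,v}$ is its priority.

**Lemma 4.** *Eliminating a process preserves faithfulness.*

*Proof.* Let $(\mathcal S,\alpha)$ be good for the new cut. Then some implementation of process $j$ extends $\mathcal S$ to a family $\mathcal S^+$ such that $(\mathcal S^+,\alpha)$ is good. Let $\sigma$ be a positional strategy, defined at all positions, with which Verifier wins $\mathcal G(\mathcal B,\mathcal S^+,\alpha)$.

In $\mathcal G(\mathcal B',\mathcal S,\alpha)$, Verifier runs $\mathcal S^+$ on the letters $v$ chosen by Refuter. After his choice of $c$, she plays the following plan $M$. The output $o_M$ is the current output of process $j$. The local strategy $M(r)$ is the one prescribed by $\sigma$ for $r$, for $c$, and for the current states of $\mathcal S^+$ and of the monitor.

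Consider a resulting play and a thread of $R(M_0,v_0)R(M_1,v_1)\cdots$. Each step of the thread comes from an outcome whose letter $u_n$ satisfies $u_n\cap V_j=v_n$. The machines in $\mathcal S^+$ read only signals of $V_j$, so they pass through the same states on $u_0u_1\cdots$ as on $v_0v_1\cdots$. Hence the thread comes from a play consistent with $\sigma$, and is even. Therefore $\mathcal D_j$ accepts, and Verifier wins. ∎

Write $\Pi=\Pi_1\,\exists f_1\,\Pi_2\cdots\Pi_d\,\exists f_d\,\Pi_{d+1}$, and let $\mathcal B_j$ be the automaton constructed for the cut just before $\Pi_j$. The only context for $\mathcal B_1$ is the empty one, and it is good exactly if $\varphi$ is realizable. Let $\mathcal G_1$ be the corresponding game. We have shown that Verifier wins $\mathcal G_1$ if $\varphi$ is realizable.

### 4.3 Extracting the Implementations

**Lemma 5.** *Let $N$ be the product of the numbers of states of $\mathcal B_1,\dots,\mathcal B_{d+1}$, and let $n$ be the number of variables. If Verifier wins $\mathcal G_1$, then there are timer machines with at most $N$ states each that have the property stated in Theorem 1 for $C=4N^n$.*

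*Proof.* A transition formula of $\mathcal B_j$ is evaluated in three stages. First, the owners choose the ticks of the variables of $\Pi_j$, from left to right. Second, if $j\le d$, Verifier chooses a plan, which contains a local strategy for every state of $\mathcal B_{j+1}$. Third, Refuter chooses $v\subseteq V_j$ if $j\le d$, or a pair $(e,\lambda)$ if $j=d+1$. A positional winning strategy in $\mathcal G_1$ gives a local strategy $M_0(r)$ for every state $r$ of $\mathcal B_1$.

*A joint machine.* We define a deterministic machine $\mathcal T$ with states $(r_1,\dots,r_{d+1})$, where $r_j$ is a state of $\mathcal B_j$ and starts as the initial one. Its input in a round consists of the ticks of all universal variables, a set $e\subseteq O_{\mathit{env}}$, and a letter $\lambda\in\Lambda$. These inputs are unrestricted.

For $j=1,\dots,d+1$ in turn, the machine applies $M_{j-1}(r_j)$ to the given ticks of the universal variables of $\Pi_j$. This determines the ticks of the existential variables of $\Pi_j$ and, if $j\le d$, a plan $M_j$. The machine then forms the letter

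$$u=e\cup o_{M_1}\cup\dots\cup o_{M_d}.$$

It completes the transition of $\mathcal B_j$ with Refuter's move $u\cap V_j$ for $j\le d$, and with $(e,\lambda)$ for $j=d+1$.

A run of $\mathcal T$ thus contains a sequence of transitions of every $\mathcal B_j$. That of $\mathcal B_1$ is even, as it follows the winning strategy. Suppose that the sequence of $\mathcal B_j$ is even. Applying (∗) from left to right gives two possibilities.

* Some variable of $\Pi_j$ ticks finitely often, and the leftmost such variable is universal.
* All variables of $\Pi_j$ tick infinitely often. Moreover, $\mathcal D_j$ accepts if $j\le d$, and $\mathcal D_\varphi$ rejects if $j=d+1$.

For $j\le d$, the transition taken by $\mathcal B_{j+1}$ in each round belongs to $R(M_j,u\cap V_j)$. So its sequence is a thread, and is even if $\mathcal D_j$ accepts. By induction on $j$:

> (∗∗) In every run of $\mathcal T$, if some variable ticks finitely often, then the leftmost such variable is universal. If all variables tick infinitely often, then $\mathcal D_\varphi$ rejects.

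*The timer machines.* The output $o_{M_j}$ is determined by $(r_1,\dots,r_j)$ and the ticks of the variables in $K_j$. The update of $(r_1,\dots,r_j)$ needs, in addition, only $u\cap V_j$. These components therefore form a timer machine for process $j$. Its transitions on inputs that disagree with the computed outputs are never used, and can be chosen arbitrarily.

*The existential bounds.* Fix values of the universal variables. Consider any run of $\mathcal T$ in which each universal $x$ ticks at the multiples of $\alpha(x)+1$.

Let $y$ be existential, and suppose that every variable to its left ticks in each interval of $g$ rounds. We claim that $y$ ticks in each interval of $Ng$ rounds. Otherwise, divide an interval without a tick of $y$ into $N$ parts of length $g$. The state of $\mathcal T$ is the same at two of the $N+1$ boundaries. Repeating the inputs between them forever gives a run in which $y$ is the leftmost variable that ticks finitely often. This contradicts (∗∗).

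Let $m_y=\max(\{1\}\cup\alpha(K_y))$. The universal variables to the left of $y$ tick in each interval of $2m_y$ rounds. By induction along the prefix, the $i$-th existential variable $y$ ticks in each interval of $2m_yN^i$ rounds, and so is $Cm_y$-fast. With $\alpha(y)=Cm_y$, the ticks of every such run are therefore $\alpha$-hard, and all variables tick infinitely often.

*Correctness.* Suppose that a trace $w$ of the timer machines violates $\varphi$ under $\alpha$. Take $\lambda$ from Lemma 1(2). Run $\mathcal T$ on the periodic universal ticks, the environment's part of $w$, and $\lambda$. The letters $u$ of this run spell $w$. Its ticks are hard, so $\mathcal D_\varphi$ accepts. This contradicts (∗∗). ∎

*Proof of Theorem 1.* By Lemmas 2–5, $\varphi$ is realizable exactly if Verifier wins $\mathcal G_1$, and a positional winning strategy yields the timer machines and $C$.

It remains to bound the sizes, including all transition formulas. The automaton for the last cut has exponential size and two priorities. Eliminating a variable from an automaton with $k$ priorities multiplies its size by $O(k)$ and adds at most two priorities. Eliminating a process from an automaton of size $s$ gives size $2^{\mathrm{poly}(s+|\mathrm{AP}|)}$ and $\mathrm{poly}(s)$ priorities. The subsequent elimination of at most $n$ variables contributes a factor of $\mathrm{poly}(s+n)^n$.

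Hence $\mathcal B_j$ has $(d+2-j)$-fold exponential size and $(d+1-j)$-fold exponentially many priorities, where $0$-fold means polynomial. So $\mathcal G_1$ can be built and solved in $(d+1)$-fold exponential time, and $N$ and $C$ are at most $(d+1)$-fold exponential. ∎

**Corollary 1.** *If all processes know the same variables, then realizability in $(\mathcal A,\Pi)$ is decidable if, and only if, $\mathcal A$ has no fork. In particular, this holds for synchronous PROMPT-LTL assume-guarantee realizability by finite-state implementations. For architectures without a fork and of depth $d$, the latter problem is in $(d+1)$-ExpTime, and every realizable pair is realizable with the guarantee bound $l=Ck$ for all $k\ge1$.*

*Proof.* Every signal $\hat x$ is read by all processes or by none, so $\preceq$ is the same in $\mathcal A$ and in $\mathcal A^\Pi$. Without a fork, Theorem 1 applies. With a fork, the problem is undecidable already for LTL formulas [9], for which the prefix is irrelevant. ∎

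## 5 Forks Created by Bounds

The signal $\hat x$ is weaker than a real input. A process that knows $x$ can always act as if its value were larger, so a specification cannot force it to react to any particular value. We show that a fork involving such signals is nevertheless enough for undecidability.

**Theorem 2.** *Let every process of $\mathcal A$ have a private output. If $\mathcal A^\Pi$ has a fork, then realizability in $(\mathcal A,\Pi)$ is undecidable.*

If $\mathcal A$ itself has a fork, this follows from [9]. For the proof, we therefore assume that it has none.

### 5.1 Two Kinds of Forks

For two processes $p$ and $q$, a path of $\mathcal A^\Pi$ *leads to $q$* if its signals are distinct, its last signal is read by $q$ but not by $p$, and its other signals are read by neither. Paths leading to $p$ are defined symmetrically. A path is a *bound path* if it starts with some $\hat z$, and an *environment path* otherwise. The *source* of a bound path is the writer of its second signal. The bound paths in the next lemma all have a second signal.

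**Lemma 6.** *There are processes $p\ne q$ and $g$, a variable $x\in K_g\setminus K_q$, and a path $\gamma_q$ leading to $q$, such that one of the following holds.*

* **(a)** *We have $g=p$. If $\gamma_q$ is a bound path, it starts with $\hat x'$ for a universal variable $x'$ quantified after $f_p$.*
* **(b)** *We have $x\notin K_p$, and a bound path $\gamma_p$ with source $g$ leads to $p$. If $\gamma_q$ is an environment path, it is disjoint from $\gamma_p$. If it is a bound path, its source knows $x$, and it shares at most an initial segment with $\gamma_p$.*

*Proof.* Take a fork $p,q$ of $\mathcal A^\Pi$. A shortest path that is hidden from $p$ and ends in an input of $q$ leads to $q$. Call it $\gamma_q$, and choose $\gamma_p$ symmetrically. The sets $K_p$ and $K_q$ are comparable, say $K_q\subseteq K_p$.

If the inclusion is strict, choose $x\in K_p\setminus K_q$. Then (a) holds, since $p$ does not read the first signal of $\gamma_q$. If that signal is $\hat x'$, then $q$ does not read it either, so the path has a second signal.

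Now let $K_p=K_q$. As $\mathcal A$ has no fork, one of the paths is a bound path, and by symmetry we may assume that $\gamma_p$ is. A bound path among the two starts with some $\hat z$ where $z\notin K_p=K_q$. So it has a source, and this source knows the first universal variable $x$ quantified after $f_p$ and $f_q$. Let $g$ be the source of $\gamma_p$.

A common signal of the two paths is read by neither $p$ nor $q$. Suppose that there is one. If $\gamma_q$ were an environment path, we could follow it to that signal and continue along $\gamma_p$. The result and $\gamma_q$ would witness a fork in $\mathcal A$. So $\gamma_q$ is a bound path. We take its last signal that lies on $\gamma_p$, and replace its initial segment up to that signal by the corresponding segment of $\gamma_p$. This establishes (b). ∎

### 5.2 A Reduction from Periodic Tiling

It is undecidable whether a finite set of Wang tiles admits a tiling of $\mathbb Z^2$ that is periodic both horizontally and vertically [10]. We need a binary form of this problem. A *row* is a periodic word $\beta\colon\mathbb Z\to\{0,1\}$. For $W\subseteq\{0,1\}^m\times\{0,1\}^m$, write $\beta\lhd\beta'$ if, for every $n$, the factors of length $m$ of $\beta$ and $\beta'$ that start at $n$ form a pair in $W$.

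**Lemma 7.** *From a tile set one can compute $m$ and $W$ such that a periodic tiling exists exactly if there is a cycle of rows $\beta_0\lhd\beta_1\lhd\dots\lhd\beta_h=\beta_0$ with $h\ge1$. No row on such a cycle contains $111$.*

*Proof.* Encode tile $i\in\{1,\dots,t\}$ by the word $11\,0^i\,1\,0^{t+1-i}$ of length $L=t+4$. In a concatenation of code words, $11$ occurs exactly at their beginnings, and $111$ does not occur. Let $m=2L$. Put $(u,u')$ into $W$ if the following hold:

* The first $L+1$ letters of $u$ contain $11$.
* If $u$ starts with $11$, then $u$ and $u'$ encode the lower and the upper half of a correctly tiled $2\times2$ square.

A periodic tiling gives a cycle. Conversely, if $\beta\lhd\beta'$, then $11$ occurs in $\beta$ arbitrarily far to the left. From each occurrence onwards, both rows are concatenations of code words with the same boundaries and with matching tiles. So a cycle decodes to a periodic tiling. ∎

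**The Specification.** Fix the objects of Lemma 6. Let $o_p,o_q,o_g$ be private outputs of $p,q,g$, with $o_g=o_p$ in case (a). Let $v_q$ be the last signal of $\gamma_q$ and, in case (b), let $v_p$ be that of $\gamma_p$. Put $\Delta=|\mathrm{AP}|+6$ and $\Gamma=\Delta+1$.

Process $g$ will divide time into long phases, and $p$ will show one row in each phase. Process $q$ receives one pulse per phase, either at its start or in its middle. Between pulses, its output becomes periodic. Pulses in the middle let us compare the rows of two consecutive phases. Pulses at the start let us check that $p$ keeps its row throughout a phase.

Let $\mathit{start}$ and $\mathit{mid}$ be LTL formulas saying that the values of $o_g$ from the current position on begin with $01110$ and with $011110$, respectively. Let $\mathit{mark}=\mathit{start}\vee\mathit{mid}$ and $\mathit{pulse}=\mathbf X^\Delta v_q$. The formula $\mathit{Frame}$ is the conjunction of

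* $\mathit{start}\wedge\mathbf G(\mathit{start}\to\mathbf X(\neg\mathit{mark}\ \mathbf U\ \mathit{mid}))\wedge\mathbf G(\mathit{mid}\to\mathbf X(\neg\mathit{mark}\ \mathbf U\ \mathit{start}))$;
* the *spacing condition* $\mathbf G(\mathit{mark}\to\mathbf X\mathbf G_{\le x}\neg\mathit{mark})$;
* $\mathbf G\neg v$ for every $v\in(I_p\cup I_q)\setminus O_{\mathit{env}}$ other than $v_q$ and, in case (b), $v_p$, where the inputs are those in $\mathcal A$;
* in case (b), $\mathbf G(\mathit{start}\leftrightarrow\mathbf X^\Delta v_p)$.

Under $\mathit{Frame}$, the marks occur at positions $0=t_0<t_1<\cdots$ with $t_{i+1}-t_i\ge\alpha(x)+2$. *Phase $j$* starts at $t_{2j}$ and has its middle at $t_{2j+1}$. Next, let

$$\begin{aligned}\mathit{Prot}={}&\mathbf G(\mathit{pulse}\to\mathit{mark})\ \wedge\ \mathbf{FG}(\mathit{start}\to\neg\mathit{pulse})\\&\wedge\ \mathbf G\bigl(\mathit{start}\to(\mathit{pulse}\leftrightarrow\mathbf X(\neg\mathit{mark}\ \mathbf U\ (\mathit{mid}\wedge\neg\mathit{pulse})))\bigr).\end{aligned}$$

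This says that $\mathit{pulse}$ holds exactly once in each phase, either at its start (an *early* phase) or at its middle (a *late* phase), and that almost all phases are late.

Let $\mathit{above}$ say that the next $m$ values of $o_q$ and of $o_p$, beginning at the current position, form a pair in $W$. Define

$$\mathit{clear}=\bigwedge_{i=0}^{\Gamma+m}\mathbf X^i\neg\mathit{mark},\qquad\mathit{lag}=\neg\mathit{mark}\ \mathbf U\ (\mathit{mid}\wedge\mathit{pulse}),$$

$$\mathit{Rows}=\mathbf G\bigl((\mathit{clear}\wedge\mathit{lag})\to\mathbf X^\Gamma\mathit{above}\bigr)\wedge\mathbf G\bigl((\mathit{clear}\wedge\neg\mathit{lag})\to\mathbf X^\Gamma(o_p\leftrightarrow o_q)\bigr).$$

Thus $\mathit{Rows}$ inspects the positions $n$ with $t_i+\Gamma<n<t_{i+1}-m$ for some $i$. It requires $\mathit{above}$ in the first half of a late phase, and equal outputs at all other inspected positions.

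If $\gamma_q=v_0,\dots,v_\ell$ is an environment path, the specification is

$$\varphi_W=\mathit{Frame}\wedge\mathbf G(v_0\leftrightarrow\mathbf X^\ell v_q)\wedge(\mathit{Prot}\to\mathit{Rows}).$$

If $\gamma_q$ is a bound path, it is

$$\varphi_W=\mathit{Frame}\wedge\mathit{Prot}\wedge\mathit{Rows}\wedge\mathit{Wait},$$

where $\mathit{Wait}$ is $\mathbf G_{\le x'}\neg(\mathit{mid}\wedge\mathit{pulse})$ in case (a) and true in case (b). Only universal variables occur, and only in $\mathbf G_\le$.

**Lemma 8.** *If there is a cycle of rows, then $\varphi_W$ is realizable in $(\mathcal A,\Pi)$.*

*Proof.* Let $\beta_0,\dots,\beta_{h-1}$ be the cycle, with indices taken modulo $h$. A process *shows* $\beta$ at time $n$ if its chosen private output has the value $\beta(n)$. Showing the rows of the cycle needs only a counter modulo a common period.

Put $t_i=i(\alpha(x)+6)$. Every process that knows $x$ can generate these times with finitely many states. Process $g$ writes the two mark patterns alternately, beginning at the times $t_i$. In case (a), it shows $\beta_j$ at the remaining positions of phase $j$. No further marks arise, since the patterns begin and end with $0$ and the rows avoid $111$. In case (b), $o_g$ is false outside the patterns, and $p$ shows $\beta_j$ after it has received $j+1$ pulses on $v_p$.

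Process $q$ ignores the first $\Delta$ letters of its input. It shows $\beta_{-1}$ initially, and $\beta_j$ after it has counted $j+1$ pulses on $v_q$. The pulses are delivered as follows.

* Along an environment path, each signal copies its predecessor with a delay of one step.
* On a bound path in case (a), the source knows $x$ and $x'$. It emits a pulse at the start of each of the first $\alpha(x')+1$ phases, and at the middle of every later phase.
* On a bound path in case (b), the source emits a pulse at every $t_i$. By counting modulo two, the writer of $v_p$ keeps those with even $i$. If $\gamma_q$ is a bound path, the writer of $v_q$ keeps those with odd $i$.

The intermediate signals of bound paths copy their predecessors. The writer of the last signal, which may be the source itself, pads the total delay to $\Delta$. By Lemma 6, these instructions agree wherever the paths overlap. All remaining process outputs are false.

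Every implementation depends only on variables that its process knows. By construction, $\mathit{Frame}$ holds. So does the copying condition if $\gamma_q$ is an environment path, and so do $\mathit{Prot}$ and $\mathit{Wait}$ if it is a bound path.

Finally, consider a trace that satisfies $\mathit{Prot}$, and a window of length $m$ at an inspected position of phase $j$. The window meets no mark pattern. The pulses of all earlier marks have been received before it begins, and no other pulse arrives within it. Hence $p$ shows $\beta_j$ there. Process $q$ shows $\beta_{j-1}$ in the first half of a late phase, and $\beta_j$ otherwise. So $\mathit{Rows}$ holds. ∎

**Lemma 9.** *If $\varphi_W$ is realizable in $(\mathcal A,\Pi)$, then there is a cycle of rows.*

*Proof.* Fix a solution. Give the value $1$ to all universal variables except $x$ and, if it occurs, $x'$. This determines the implementation of $q$ and, in case (b), that of $p$. Let $N$ bound their numbers of states, let $\rho=N!$, and put

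$$\alpha(x)=\Gamma+N+2m+\rho.$$

Now the implementation of $p$ is determined in case (a) as well. The value of $x'$ remains free.

Call a word a *test* if it is a trace of the solution for some value of $x'$, it satisfies $\mathit{Prot}$, and all environment outputs that are not on $\gamma_q$ are always false. Every test satisfies $\mathit{Frame}$ and $\mathit{Rows}$.

Tests exist. If $\gamma_q$ is a bound path, let all environment outputs be false. If it is an environment path, the environment can make $\mathit{pulse}$ true at a mark $t$ by setting $v_0$ at time $t+\Delta-\ell$. This time is later than $t+5$, so the mark is already determined. Hence every sequence of early and late phases that is eventually late occurs in a test.

For a test, let
$$J_i=\{n\mid t_i+\Gamma+N<n<t_{i+1}-m\}.$$
This interval has at least $\rho+m$ positions, all inspected by $\mathit{Rows}$. In particular, a row of period $\rho$ is determined by its values on $J_i$.

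Between two pulses, $q$ reads only empty letters. Within $N$ steps it therefore enters a cycle of states, whose length divides $\rho$. This gives:

> (†) If $\mathit{pulse}$ holds at $t_i$ and not at $t_{i+1}$, then $q$ shows a single row of period $\rho$ on $J_i\cup J_{i+1}$.

We claim that, in every test and for every $j$, process $p$ shows a single row $\beta_j$ of period $\rho$ on $J_{2j}\cup J_{2j+1}$.

In case (b), the argument for (†) applies to $p$, which receives pulses only for the start marks.

In case (a), $p$ reads only empty letters in every test. Its output, and hence the sequence of marks, is the same in all tests. So it suffices to prove the claim for phase $j$ in one test. Choose one in which this phase is early. For an environment path we have seen that such a test exists. For a bound path, take $\alpha(x')\ge t_{2j+1}$ and use $\mathit{Wait}$. By (†), $q$ shows a single row of period $\rho$ on $J_{2j}\cup J_{2j+1}$. By $\mathit{Rows}$, the outputs of $p$ and $q$ agree there. This proves the claim.

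Now fix a test, and let the phases $j$ and $j+1$ be late. By (†), $q$ shows a single row $\beta$ of period $\rho$ on $J_{2j+1}\cup J_{2j+2}$. On $J_{2j+1}$ the outputs agree, so $\beta=\beta_j$. On $J_{2j+2}$ the formula $\mathit{above}$ holds. The windows at the first $\rho$ positions of this interval lie inside it and cover all residues modulo $\rho$. Hence $\beta_j\lhd\beta_{j+1}$.

Almost all phases are late, so we obtain an infinite $\lhd$-chain of rows of period $\rho$. There are only $2^\rho$ such rows, so the chain contains a cycle. ∎

The specification $\varphi_W$ is computable from the tile set. Thus Lemmas 7–9 prove Theorem 2. Together with Theorem 1, we obtain a characterization.

**Corollary 2.** *Let every process of $\mathcal A$ have a private output, and let $\Pi$ be any prefix. Realizability in $(\mathcal A,\Pi)$ is decidable if, and only if, $\mathcal A^\Pi$ has no fork.*

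**Remark 1.** For $\mathcal A_1$ and the prefix $\exists f_q\,\forall k\,\exists f_p\,\exists l$ of Example 1, undecidability holds already for the assumption $\mathbf{GF_P}\,b$ and LTL guarantees. Here case (a) applies with $x=k$ and the environment path $a$. As the guarantee, take $\varphi_W$ with the spacing condition replaced by

$$\mathbf G\bigl(\mathit{mark}\to\mathbf X(\neg\mathit{mark}\ \mathbf U\ (b\wedge\neg\mathit{mark}))\bigr).$$

No process reads $b$, and the assumption allows the environment to withhold it for $k$ consecutive steps but no longer. So the new condition holds on all traces that satisfy the assumption exactly if consecutive marks are always at least $k+2$ steps apart. This is the spacing condition.

## 6 Conclusion

We have extended the information fork criterion to synchronous finite-state synthesis with arbitrarily quantified time bounds. The criterion has to be applied after adding each universal bound as an input of the processes that know it. Without a fork, realizability is decidable with one exponential for the formula and one per level of information, and timers and linear bounds suffice. With a fork, it is undecidable, provided that every process has a private output or that all processes know the same bounds.

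Two questions remain. First, we do not classify the forks that arise only from bounds when some process has no private output. Our reduction needs to keep the outputs of the two compared processes hidden from each other. Second, we have not shown that a level of information created only by the knowledge of a bound must cost an additional exponential.
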